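# Averaging over CP ranks can beat the true rank by an unbounded factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging CANDECOMP/PARAFAC (CP) regression fits of different ranks has been proposed as a way to cope with an unknown rank. We ask whether it can improve on knowing the rank. For a broad class of coefficient tensors, including almost all whose first unfolding has a given small rank, we prove that it can. The excess errors of least squares fits at suitable different ranks are asymptotically orthogonal, although the models are nested. This gives an explicit formula for the loss of a weighted average. The true rank is asymptotically the best single rank, but the average can have smaller loss by a factor that grows as a power of the sample size. As the list of ranks lengthens, the loss of the average approaches the minimax risk of estimating a tensor that is known up to rotations. We also find the limit of the cross-validation weights and show that they attain the gain.

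## 1 Introduction

Images and other array-valued covariates usually have more entries than there are observations. CP tensor regression makes estimation possible by writing the coefficient array as a short sum of rank-one terms (Guo et al., 2011; Zhou et al., 2013). The number of terms is unknown. It is usually chosen by an information criterion, and the theory aims at recovering the true rank (Zhang et al., 2019).

Bu et al. (2023) proposed tensor regression model averaging (TRMA), which combines fits of several ranks with weights chosen by $J$-fold cross-validation. In fixed dimension, they proved asymptotic optimality when all candidates are misspecified. When some are correct, they proved root-$n$ consistency and showed that underfitted models receive vanishing weight. These results do not say whether the best average is better than the best single rank. The case of diverging dimension was also left open.

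For linear models the comparison of averaging and selection is well developed, and it suggests that little can be gained. Peng and Yang (2022) and Xu and Zhang (2022) studied nested models with ordered coefficients. Under their conditions, averaging at most halves the risk of the best model. G. Cui and Yang (2026) showed that the gain in this setting is negligible unless coefficients near the noise level carry a nonvanishing share of the risk. In particular, a true model with strong signals cannot be beaten. Improvements in the order of the risk are known for non-nested linear models (B. Cui and Yang, 2026).

This article shows that CP models behave differently, although they are nested. We work with strong signals, put the true model among the candidates, and allow fewer observations than coefficients. Consider a coefficient $\mathbf u\circ\mathbf M$ of size $p\times q\times N$, where the $q\times N$ matrix $\mathbf M$ has rank $N$. The best single rank is the true rank $N$, and its Kullback–Leibler (KL) loss is asymptotically $N(p+q)$. The loss of TRMA with ranks $1,\dots,R$ is asymptotically

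$$
p+Nq+\Bigg[\sum_{k=N}^{R}\Big\{\sqrt{p(k-1)}+\sqrt{q(k-N)}\Big\}^{-2}\Bigg]^{-1}.
$$

The last term vanishes as $R$ grows, and $p+Nq$ is a minimax lower bound. When $q\le p/N$, the gain is of order $N$. To our knowledge, this is the first proof that averaging over CP ranks improves the convergence rate of the best rank.

The main new fact is that fits of different ranks pick up orthogonal parts of the noise. Its proof uses several existing ideas. The upper bound on the fitted noise rests on Lehner (1999) and Bandeira et al. (2023). The lower bound uses a block version of the bidiagonalization of Gaussian matrices (Dumitriu and Edelman, 2002). The tensors that attain it are built with the cancellation device of Schönhage (1981) and matrix scaling (Sinkhorn, 1964). The outcome resembles bagging (Breiman, 1996) and disorder chaos (Chatterjee, 2014), except that here the data stay fixed and only the rank changes.

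Section 2 describes the model and the estimators. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2 Model setup and estimation

### 2.1 Notation and preliminaries

Tensors have size $p\times q\times p_3\times\cdots\times p_D$, and $N=p_3\cdots p_D$. CP rank always refers to all $D$ modes. For other purposes we view a tensor $\mathcal H$ as a $p\times q\times N$ array with slices $\mathbf H_1,\dots,\mathbf H_N$. Its first two unfoldings are $\mathcal H_{(1)}\in\mathbb R^{p\times qN}$ and $\mathcal H_{(2)}\in\mathbb R^{q\times pN}$.

The tensor $(\mathbf U,\mathbf V)\cdot\mathcal H$ has slices $\mathbf U\mathbf H_s\mathbf V^{\rm T}$. This operation does not increase the CP rank. We write $\circ$ for the outer product, $\|\cdot\|$ for the Euclidean (Frobenius) norm and $\|\cdot\|_*$ for the nuclear norm.

### 2.2 The CP tensor regression model

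We observe $n$ independent pairs from

$$
y_i=\langle\mathcal B_0,\mathcal X_i\rangle+\epsilon_i ,
$$

where $\mathcal X_i$ has independent $N(0,1)$ entries and $\epsilon_i\sim N(0,\sigma^2)$ is independent of $\mathcal X_i$. This is the Gaussian design in the simulations of Bu et al. (2023).

A best fit of CP rank $k$ need not exist (de Silva and Lim, 2008; Zhou et al., 2020). We therefore let $\mathbb M_k$ be the closure of the set of tensors of CP rank at most $k$. The estimator $\widehat{\mathcal B}_k$ is any element of $\mathbb M_k$ whose residual sum of squares is within $\sigma^2$ of the infimum over $\mathbb M_k$. It can always be chosen with CP rank at most $k$, and the results hold for every choice.

### 2.3 Model averaging estimation

Let $\mathcal K\subset\{1,\dots,R\}$ be the list of candidate ranks, and let $\mathcal W$ be the simplex of weight vectors on $\mathcal K$. Put $\widehat{\mathcal B}(\mathbf w)=\sum_kw_k\widehat{\mathcal B}_k$. In the Gaussian model, the KL loss of Bu et al. (2023) is

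$$
{\rm KL}(\mathbf w)=\sigma^{-2}\sum_{i=1}^n\langle\widehat{\mathcal B}(\mathbf w)-\mathcal B_0,\mathcal X_i\rangle^2 .
$$

We write ${\rm KL}_k$ for the loss of $\widehat{\mathcal B}_k$. By Lemma 1 below, all results also hold for the loss $n\sigma^{-2}\|\widehat{\mathcal B}(\mathbf w)-\mathcal B_0\|^2$.

Fix $J\ge2$ and split the sample into equal folds $I_1,\dots,I_J$. Let $\widehat{\mathcal B}^{[-j]}(\mathbf w)$ be the average computed without fold $j$. The TRMA estimator is $\widehat{\mathcal B}(\widehat{\mathbf w})$, where $\widehat{\mathbf w}$ minimizes

$$
{\rm CV}_J(\mathbf w)=\sum_{j=1}^J\sum_{i\in I_j}\{y_i-\langle\widehat{\mathcal B}^{[-j]}(\mathbf w),\mathcal X_i\rangle\}^2
$$

over $\mathcal W$.

## 3 Asymptotic theory

### 3.1 Loss of the averaging estimator

All quantities except $J$ may depend on $n$. Let $r_1$ and $r_2$ be the ranks of the two unfoldings of $\mathcal B_0$. Let $\lambda$ be the smallest of their nonzero singular values.

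**Condition 1.** The coefficient is $\mathcal B_0=\sum_{\ell=1}^{r_1}\mathbf u_\ell\circ\mathbf M_\ell$, where the vectors $\mathbf u_\ell\in\mathbb R^p$ are linearly independent. The $q\times N$ matrices $\mathbf M_\ell$ have ranks $L_\ell\ge1$, not all equal to one, and linearly independent column spaces. If $D>3$, every $L_\ell$ equals $N$. Moreover, $r_2=\sum_\ell L_\ell$ belongs to $\mathcal K$.

**Remark 1.** For $D=3$ this is the block-term structure of De Lathauwer (2008), in which some CP components share their first factor. For any $D\ge3$, the structure holds for almost every tensor whose first unfolding has rank $r_1$, provided $N\ge2$ and $q\ge r_1N$. The CP rank of $\mathcal B_0$ is $r_2$, and $\mathcal B_0\notin\mathbb M_{r_2-1}$. Thus $r_2$ is the true rank.

**Condition 2.** We have $K^{C_0}\eta\to0$, where $C_0$ is a sufficiently large absolute constant and

$$
K=\max\Big\{2,N,R,\frac pq,\frac qp,\frac{\|\mathcal B_0\|}{\lambda}\Big\},\qquad
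\eta=\max\Big\{\frac1{p+q},\ \frac{p+q}{n},\ \frac{\sigma^2(p+q)}{n\lambda^2}\Big\}.
$$

**Remark 2.** For bounded $K$, the condition says that $p\to\infty$, $n/p\to\infty$, and the signal is strong. It also allows $K$ to grow as a small power of $n$. The sample size may be of smaller order than the number $pqN$ of coefficients. Nothing is assumed about the fitted factor matrices.

Define

$$
d_0=r_1p+r_2q,\qquad e_k=\Big\{\sqrt{p(k-r_1)}+\sqrt{q(k-r_2)}\Big\}^2 .
$$

Let $g=(r_2-r_1)/\gcd(L_1-1,\dots,L_{r_1}-1)$. We call the ranks $r_2,\ r_2+g,\ r_2+2g,\dots$ *regular*, and write $\mathcal K_0$ for the regular ranks in $\mathcal K$. If the $L_\ell$ are equal, then $g=r_1$. If only one $L_\ell$ exceeds one, in particular if $r_1=1$, every rank $k\ge r_2$ is regular.

**Theorem 1.** *Under Conditions 1 and 2, uniformly over $\mathbf w\in\mathcal W$ supported on $\mathcal K_0$,*

$$
{\rm KL}(\mathbf w)=\{1+o_p(1)\}\Big(d_0+\sum_{k\in\mathcal K_0}w_k^2e_k\Big).
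$$

The formula has no cross terms. For nested correct linear models of dimensions $d_k$, the corresponding risk is $\sum_{k,l}w_kw_l\min(d_k,d_l)$, and the smallest model minimizes it. Here the minimizer and the minimum are $\mathbf w^*$ and $d_0+v$, where

$$
v=\Big(\sum_{k\in\mathcal K_0}e_k^{-1}\Big)^{-1},\qquad w_k^*=\frac{v}{e_k}\ \ (k\in\mathcal K_0),\qquad w_k^*=0\ \text{ otherwise}.
$$

### 3.2 Improvement over the best rank

**Theorem 2.** *Under Conditions 1 and 2:*

*(i) $\min_{k\in\mathcal K}{\rm KL}_k=\{1+o_p(1)\}\,r_2(p+q)$, and the true rank attains this value.*

*(ii) $\{1-o_p(1)\}\,d_0\le\inf_{\mathbf w\in\mathcal W}{\rm KL}(\mathbf w)\le\{1+o_p(1)\}(d_0+v)$.*

*(iii) If $\mathcal K$ contains all regular ranks up to $R>r_2$, then $v\le2g(p+q)/\log(R/r_2)$. If in addition the $L_\ell$ are equal, then $v\le2d_0/\log(R/r_2)$.*

Part (i) covers every selection rule, including one that knows $\mathcal B_0$. Suppose all $L_\ell$ equal $L$, the list is $\{1,\dots,R\}$, and $R/r_2\to\infty$. Then

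$$
\frac{\min_k{\rm KL}_k}{\inf_{\mathbf w}{\rm KL}(\mathbf w)}=\{1+o_p(1)\}\,\frac{L(p+q)}{p+Lq}.
$$

With $R=2r_2$, the ratio is already at least a quarter of this value.

### 3.3 Cross-validation weights

**Theorem 3.** *Suppose Conditions 1 and 2 hold.*

*(i) If every candidate rank $k\ge r_2$ is regular, then $\|\widehat{\mathbf w}-\mathbf w^*\|=o_p(1)$ and*

$$
{\rm KL}(\widehat{\mathbf w})=\{1+o_p(1)\}(d_0+v)=\{1+o_p(1)\}\inf_{\mathbf w\in\mathcal W}{\rm KL}(\mathbf w).
$$

*(ii) For an arbitrary list $\mathcal K$, hold out $\lceil n/\sqrt{p+q}\,\rceil$ observations. Fit the candidates on the others, choose the weights by least squares over $\mathcal W$ on the held-out set, and do not refit. The resulting estimator has KL loss at most $\{1+o_p(1)\}(d_0+v)$.*

Part (i) shows that TRMA with a fixed number of folds attains the gain. It is asymptotically optimal although correct models are present. Under the hypothesis of Theorem 2(iii), the limiting weight of the true rank is at most $2(1+q/p)/\log(R/r_2)$. With a long list and bounded $q/p$, almost all the weight therefore goes to overfitted models.

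### 3.4 Efficiency

The last result does not use Condition 1. Let $\mathbb O$ be the set of tensors $(\mathbf O_1,\mathbf O_2)\cdot\mathcal B_0$ with $\mathbf O_1$ and $\mathbf O_2$ orthogonal.

**Theorem 4.** *Let $\mathcal B_0\ne0$ have CP rank $r_0\le R$, and suppose Condition 2 holds.*

*(i) Every estimator $\widehat{\mathcal B}$ satisfies $\sup_{\mathcal B\in\mathbb O}n\sigma^{-2}\mathbb E_{\mathcal B}\|\widehat{\mathcal B}-\mathcal B\|^2\ge\{1-o(1)\}d_0$.*

*(ii) ${\rm KL}_{r_0}\le\{1+o_p(1)\}(d_0+4e_{r_0})$, and $d_0+4e_{r_0}\le8Nd_0$.*

Thus the loss $d_0$ approached by averaging equals the minimax lower bound for a statistician who knows $\mathcal B_0$ up to rotations. The true-rank fit is within a factor $8N$ of this bound, so a gain of order $N$ is the largest possible in this sense. If $r_0=r_1=r_2$, as for matrices, then $e_{r_0}=0$ and the true-rank fit already attains the bound.

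## 4 Examples

**Example 1 (one separable effect).** Let $\mathcal B_0=\mathbf u\circ\mathbf M$ with $\mathbf M$ of rank $N\ge2$, and let $\mathcal K=\{1,\dots,R\}$. Theorem 3(i) gives the formula in the Introduction.

For $p=q$, $N=3$ and $R=5$, the limiting weights on ranks $3,4,5$ are approximately $0.69$, $0.19$ and $0.12$. The loss is $5.39p$, against $6p$ for the true rank. As $R$ grows it decreases to $4p$. If instead $N\to\infty$, $Nq/p\to0$ and $R=2N$, the ratio of the two losses is asymptotically $N\log2/(1+\log2)\approx0.41N$.

**Example 2 (a faster rate).** In Example 1, take

$$
N=\lfloor p^{c}\rfloor,\qquad q=\lceil p/N\rceil,\qquad R=2N,\qquad n\sim p^{3/2},\qquad\sigma=1 .
$$

Let $\|\mathbf u\|=1$ and $\mathbf M^{\rm T}\mathbf M=\mathbf I/N$. Then $K=2N$ and $\eta=O(Np^{-1/2})$. Condition 2 holds when $0<c<1/(2C_0+2)$, and there are about $n^{4/3}$ coefficients.

The best rank has loss $\{1+o_p(1)\}Np$. TRMA has loss at most $8p$ with probability tending to one. Its squared estimation error is therefore of order $n^{-1/3}$, while that of the best rank is of order $n^{-1/3+2c/3}$.

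## 5 Discussion

Averaging over CP ranks can do more than protect against a wrong choice of rank. When components share a factor, every single CP fit spends parameters that the signal does not need. Different ranks spend them in orthogonal directions, and averaging removes their cost. Overfitted candidates are therefore worth keeping even when the rank is known.

The results have limits. They concern near-global least squares fits, and block relaxation may stop elsewhere. They are asymptotic, and we have not optimized or computed $C_0$. The design is isotropic Gaussian, and the modes after the second are short relative to the first two. It remains open whether the gain is unbounded for tensors with all modes of equal length. We also do not analyze TRMA with refitting when the list contains correct ranks that are not regular; Theorem 3(ii) covers such lists with a hold-out sample.

## Appendix

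### A.1 Conventions

Put $\nu=p+q$, $\pi_1=p/\nu$ and $\pi_2=q/\nu$, so that $\pi_1,\pi_2\ge1/(2K)$. Write $\bar d=d_0/\nu$, $\bar e_k=e_k/\nu$ and $\bar v=v/\nu$. With $c_n=\{n/(\sigma^2\nu)\}^{1/2}$, set

$$
\Theta=c_n\mathcal B_0,\qquad\Lambda=c_n\lambda,\qquad\mathcal H_k=c_n(\widehat{\mathcal B}_k-\mathcal B_0),\qquad\mathcal H(\mathbf w)=\sum_kw_k\mathcal H_k .
$$

Then $\Lambda^{-2}\le\eta$ and $\Lambda\le\|\Theta\|\le K\Lambda$.

Let $\|\mathcal H\|_n^2=n^{-1}\sum_i\langle\mathcal H,\mathcal X_i\rangle^2$ and

$$
\mathcal Z=\frac{\sum_i\epsilon_i\mathcal X_i}{\sigma\sqrt{n\nu}}=\frac{\|\boldsymbol\epsilon\|}{\sigma\sqrt n}\,\frac{\mathcal G}{\sqrt\nu}.
$$

Conditioning on $\boldsymbol\epsilon$ shows that $\mathcal G$ is a standard Gaussian tensor. We denote its slices by $\mathbf G_s$. Define

$$
\Psi_n(\mathcal H)=\|\mathcal H\|_n^2-2\langle\mathcal Z,\mathcal H\rangle,\qquad\Psi(\mathcal H)=\|\mathcal H\|^2-2\langle\mathcal Z,\mathcal H\rangle .
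$$

Then ${\rm KL}(\mathbf w)=\nu\|\mathcal H(\mathbf w)\|_n^2$, and the definition of $\widehat{\mathcal B}_k$ gives

$$
\Psi_n(\mathcal H_k)\le\Psi_n(\mathcal H)+1/\nu\qquad\text{whenever }\Theta+\mathcal H\in\mathbb M_k.\tag{1}
$$

Below, $C$ and $c$ are positive absolute constants that may change from line to line. A quantity is *negligible* if it is bounded by $K^C\eta^c$, uniformly in all indices, with probability tending to one. The letter $\delta$ denotes such a quantity. We write $x\lesssim y$ for $x\le y+\delta$, and $x\approx y$ for $\|x-y\|\le\delta$.

Negligibility is preserved by fixed positive powers and by multiplication by $K^C$. Only finitely many pairs $(C,c)$ occur, and $C_0$ is chosen so that all these bounds tend to zero. Since $\bar d\ge1$, negligible errors in $\|\mathcal H(\mathbf w)\|^2$ give the relative errors in the theorems.

Let $F_1\subset\mathbb R^p$ and $F_2\subset\mathbb R^q$ be the column spaces of $\Theta_{(1)}$ and $\Theta_{(2)}$. Let $P_1$ and $P_2$ be the projections onto $F_1^\perp$ and $F_2^\perp$, acting on the corresponding modes. Let $\mathbb H$ be the set of tensors whose two unfoldings have rank at most $\rho=10R^2$. Every tensor to which Lemma 1 is applied lies in $\mathbb H$, by subadditivity of rank.

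We use three standard Gaussian facts.

* The projection $\mathcal Z_{\mathbb V}$ of $\mathcal Z$ onto a fixed subspace $\mathbb V$ of dimension at most $K^C\nu$ satisfies $\|\mathcal Z_{\mathbb V}\|^2=-\Psi(\mathcal Z_{\mathbb V})\approx\dim\mathbb V/\nu$.
* A standard Gaussian $m\times a$ matrix has smallest singular value at least $\sqrt m-\sqrt a-t$ with probability at least $1-e^{-t^2/2}$.
* On a set of unit tensors of Gaussian width $W$, we have $|\|\mathcal H\|_n-1|\le(W+t+1)/\sqrt n$ uniformly, with probability at least $1-2e^{-t^2/2}$ (Gordon, 1988).

We also use the following bound. For a centered real symmetric Gaussian $d\times d$ matrix $\mathbf Y$, $d\ge2$, and any fixed positive definite $\mathbf D$,

$$
\mathbb E\,\lambda_{\max}\big\{\mathbf Y-\mathbf D^{-1}-\mathbb E(\mathbf Y\mathbf D\mathbf Y)\big\}\le C\,\|{\rm Cov}(\mathbf Y)\|_{\rm op}^{1/4}\,\|\mathbb E\mathbf Y^2\|_{\rm op}^{1/4}(\log d)^{3/4}.\tag{2}
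$$

Here ${\rm Cov}(\mathbf Y)$ is the covariance matrix of the entries. This is Theorem 2.1 of Bandeira et al. (2023), integrated, with mean $A_0=-\mathbf D^{-1}-\mathbb E(\mathbf Y\mathbf D\mathbf Y)$. The associated free operator is negative semidefinite by Lehner's formula, their Lemma 2.4, applied after adding a large multiple of the identity.

### A.2 Four lemmas

**Lemma 1.** *Uniformly over $\mathcal H\in\mathbb H$, we have $|\|\mathcal H\|_n^2-\|\mathcal H\|^2|\le\delta\|\mathcal H\|^2$ and*

$$
\langle\mathcal Z,\mathcal H\rangle\le\sqrt{\pi_1}\,\|P_1\mathcal H_{(1)}\|_*+\sqrt{\pi_2}\,\|P_2\mathcal H_{(2)}\|_*+\delta\|\mathcal H\|.\tag{3}
$$

*In particular, $|\langle\mathcal Z,\mathcal H\rangle|\le K^C\|\mathcal H\|$.*

*Proof.* Put $a=\rho+r_1$ and $b=\rho+r_2$. Let $E_i=F_1^\perp$ for $i\le\rho$ and $E_i=F_1$ for $\rho<i\le a$. Define $E_j'$, $j\le b$, in the same way from $F_2$.

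Fix a unit tensor $\mathcal T\in\mathbb R^{a\times b\times N}$. Put $\tau_i=\|\mathcal T_{i\cdot\cdot}\|$ and $\tau_j'=\|\mathcal T_{\cdot j\cdot}\|$, and define

$$
f(\mathcal T)=\sup\sum_{i,j,s}T_{ijs}\,\mathbf x_i^{\rm T}\mathbf G_s\mathbf y_j,\qquad
\psi(\mathcal T)=\sum_i\tau_i\sqrt{\dim E_i}+\sum_j\tau_j'\sqrt{\dim E_j'} .
$$

The supremum is over orthonormal systems $(\mathbf x_i)$ and $(\mathbf y_j)$ with $\mathbf x_i\in E_i$ and $\mathbf y_j\in E_j'$.

Let $\mathbf Y_0$ have $(i,j)$ block $\Pi_{E_i}(\sum_sT_{ijs}\mathbf G_s)\Pi_{E_j'}$, where $\Pi$ denotes orthogonal projection. Let $\mathbf Y$ be the symmetric matrix with off-diagonal blocks $\mathbf Y_0$ and $\mathbf Y_0^{\rm T}$ and zero diagonal blocks. By the Cauchy–Schwarz inequality, $\|{\rm Cov}(\mathbf Y)\|_{\rm op}\le2$.

Let $\mathbf D$ be block diagonal with blocks $z_i\mathbf I_p$ and $z_j'\mathbf I_q$, where $z_i,z_j'>0$. In the upper left part of $\mathbb E(\mathbf Y\mathbf D\mathbf Y)$, the $(i,i')$ block is

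$$
\sum_jz_j'\,\dim E_j'\,\langle\mathcal T_{ij\cdot},\mathcal T_{i'j\cdot}\rangle\,\Pi_{E_i}\Pi_{E_{i'}} .
$$

The lower right part is analogous, and the other parts vanish. Taking $\mathbf D=\mathbf I$ shows that $\|\mathbb E\mathbf Y^2\|_{\rm op}\le\nu$.

Stack the $\mathbf x_i$ and $\mathbf y_j$ into one vector $\boldsymbol\xi$. Then $\|\boldsymbol\xi\|^2=a+b$, and $\boldsymbol\xi^{\rm T}\mathbf Y\boldsymbol\xi$ is twice the sum defining $f$. Orthonormality gives

$$
\boldsymbol\xi^{\rm T}\{\mathbf D^{-1}+\mathbb E(\mathbf Y\mathbf D\mathbf Y)\}\boldsymbol\xi=\sum_i\big(z_i^{-1}+z_i\tau_i^2\dim E_i\big)+\sum_j\big(z_j'^{-1}+z_j'\tau_j'^2\dim E_j'\big).
$$

The right side does not depend on $\boldsymbol\xi$, and its infimum over $z,z'$ is $2\psi(\mathcal T)$. Hence (2) yields $\mathbb Ef(\mathcal T)\le\psi(\mathcal T)+K^C\nu^{1/3}$.

The function $f(\mathcal T)$ is 1-Lipschitz in $\mathcal G$. Apply Gaussian concentration on a $\nu^{-2}$-net of unit tensors $\mathcal T$, of size at most $(3\nu^2)^{abN}$. As functions of $\mathcal T$, $f$ is $\|\mathcal G\|$-Lipschitz and $\psi$ is $K^C\sqrt\nu$-Lipschitz. Thus, with probability tending to one, $f\le\psi+K^C\nu^{1/3}$ for all unit $\mathcal T$.

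Now take a unit $\mathcal H\in\mathbb H$. Choose $\mathbf x_1,\dots,\mathbf x_\rho$ to include the left singular vectors of $P_1\mathcal H_{(1)}$ with nonzero singular values, and choose the $\mathbf y_j$ similarly. Then $\mathcal H=\sum_{i,j}\mathbf x_i\circ\mathbf y_j\circ\mathcal T_{ij\cdot}$ for a unit $\mathcal T$ with

$$
\psi(\mathcal T)\le\sqrt p\,\|P_1\mathcal H_{(1)}\|_*+\sqrt q\,\|P_2\mathcal H_{(2)}\|_*+r_1+r_2 .
$$

Since $\|\boldsymbol\epsilon\|/(\sigma\sqrt n)\approx1$, this proves (3). By concentration about the mean, the unit sphere of $\mathbb H$ has Gaussian width at most $K^C\sqrt\nu$. Gordon's inequality then gives the first claim. ∎

Call $\mathcal T\in\mathbb R^{a\times b\times N}$ *balanced* if $\sum_s\mathbf T_s\mathbf T_s^{\rm T}=\mathbf I_a/a$ and $\sum_s\mathbf T_s^{\rm T}\mathbf T_s=\mathbf I_b/b$. A balanced tensor has norm one.

**Lemma 2.** *Let $\mathcal T$ be a fixed balanced tensor with $a,b\le R$. There are matrices $\mathbf U,\mathbf V$ with orthonormal columns in $F_1^\perp$ and $F_2^\perp$, respectively, such that*

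$$
\langle\mathcal Z,(\mathbf U,\mathbf V)\cdot\mathcal T\rangle\gtrsim\sqrt{\pi_1a}+\sqrt{\pi_2b}.
$$

*The same bound holds simultaneously for up to $R$ such tensors.*

*Proof.* Let $m=\lceil\nu^{1/4}\rceil$. Fix a $q\times b$ matrix $\mathbf V_0$ with orthonormal columns in $F_2^\perp$. For $j=1,\dots,m$, define in turn

$$
\widetilde{\mathbf U}_j=Q_j\sum_s\mathbf G_s\mathbf V_{j-1}\mathbf T_s^{\rm T},\qquad
\widetilde{\mathbf V}_j=Q_j'\sum_s\mathbf G_s^{\rm T}\mathbf U_j\mathbf T_s ,
$$

where $\mathbf U_j$ and $\mathbf V_j$ are the polar factors of $\widetilde{\mathbf U}_j$ and $\widetilde{\mathbf V}_j$. Here $Q_j$ projects onto the complement of $F_1$ and the columns of $\mathbf U_1,\dots,\mathbf U_{j-1}$. Likewise, $Q_j'$ projects onto the complement of $F_2$ and the columns of $\mathbf V_0,\dots,\mathbf V_{j-1}$.

The two steps reveal the blocks $Q_j\mathbf G_s\mathbf V_{j-1}$ and $\mathbf U_j^{\rm T}\mathbf G_sQ_j'$. Each is orthogonal to all blocks revealed earlier, so it is conditionally standard Gaussian. By balance, $\sqrt a\,\widetilde{\mathbf U}_j$ is conditionally a standard Gaussian matrix with $a$ columns, in a space of dimension at least $p-r_1-ma$. The same holds for $\sqrt b\,\widetilde{\mathbf V}_j$ with $b$, $q$ and $r_2$. The singular value bound with $t=\nu^{1/4}$ and a union bound give

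$$
\|\widetilde{\mathbf U}_j\|_*\ge(1-\delta)\sqrt{pa},\qquad\|\widetilde{\mathbf V}_j\|_*\ge(1-\delta)\sqrt{qb}.
$$

Put $\beta_{ij}=\langle\mathcal G,(\mathbf U_i,\mathbf V_j)\cdot\mathcal T\rangle$. If $i>j$, then $\beta_{ij}=\langle\mathbf U_i,\widetilde{\mathbf U}_{j+1}\rangle$. This equals $\|\widetilde{\mathbf U}_i\|_*$ for $i=j+1$ and zero otherwise. If $i\le j$, then $\beta_{ij}=\langle\mathbf V_j,\widetilde{\mathbf V}_i\rangle$. This equals $\|\widetilde{\mathbf V}_i\|_*$ for $i=j$ and zero otherwise.

The matrices $\mathbf U=m^{-1/2}\sum_{j=1}^m\mathbf U_j$ and $\mathbf V=m^{-1/2}\sum_{j=0}^{m-1}\mathbf V_j$ have orthonormal columns, and

$$
\langle\mathcal G,(\mathbf U,\mathbf V)\cdot\mathcal T\rangle\ge(1-\delta)\{\sqrt{pa}+(1-1/m)\sqrt{qb}\}.
$$

Dividing by $\sqrt\nu$ proves the lemma. ∎

**Lemma 3.** *Under Condition 1, let $k>r_2$ be regular. There is a balanced $\mathcal T$ of size $(k-r_1)\times(k-r_2)\times N$ such that $\Theta+(\mathbf U,\mathbf V)\cdot\mathcal T\in\mathbb M_k$ for all matrices $\mathbf U,\mathbf V$.*

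*Proof.* First consider one block $\mathbf u\circ\mathbf M$ of $\Theta$, with $\mathbf M$ of rank $L\ge2$, and an integer $t\ge1$. Write $\mathbf M=\sum_{i=0}^{L-1}\mathbf m_i\circ\mathbf f_i$ with orthonormal $\mathbf f_i$, chosen so that $\mathbf f(x)=\sum_ix^i\mathbf f_i$ has rank one for every $x$. For $D=3$, any orthonormal basis of the row space works. For $D>3$, take the standard basis in lexicographic order.

We claim that, for arbitrary vectors $\mathbf a_0,\dots,\mathbf a_{L+t-2}$ and $\mathbf b_0,\dots,\mathbf b_{t-1}$,

$$
\mathbf u\circ\mathbf M+\sum_{i=0}^{L-1}\sum_{j=0}^{t-1}\mathbf a_{i+j}\circ\mathbf b_j\circ\mathbf f_i\in\mathbb M_{L+t}.\tag{4}
$$

Take distinct reals $x_1,\dots,x_{L+t}$ and put $\gamma_h=\prod_{h'\ne h}(x_h-x_{h'})^{-1}$. Then $\sum_h\gamma_hx_h^l=0$ for $l\le L+t-2$. Solve the Vandermonde systems

$$
\sum_hx_h^l\boldsymbol\alpha_h=\mathbf a_l\quad(l\le L+t-2),\qquad\sum_h\gamma_hx_h^i\boldsymbol\mu_h=\mathbf m_i\quad(i\le L-1).
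$$

With $\mathbf b(x)=\sum_jx^j\mathbf b_j$, consider

$$
\sum_{h=1}^{L+t}(\boldsymbol\alpha_h+\zeta^{-1}\gamma_h\mathbf u)\circ\{\mathbf b(x_h)+\zeta\boldsymbol\mu_h\}\circ\mathbf f(x_h).
$$

The coefficient of $\zeta^{-1}$ vanishes, and the constant term is the tensor in (4). Letting $\zeta\to0$ proves the claim.

Next we balance the added term. For $\mathbf z=(z_0,\dots,z_{t-1})$, let $W_l=\sum_{j:\,0\le l-j<L}e^{z_j}$. With $\mathbf e_l$ denoting standard basis vectors, put

$$
\mathcal T^\circ=\sum_{i,j}(e^{z_j}/W_{i+j})^{1/2}\,\mathbf e_{i+j}\circ\mathbf e_j\circ\mathbf f_i .
$$

The rows of $\mathcal T^\circ_{(1)}$ are orthonormal. The rows of $\mathcal T^\circ_{(2)}$ are orthogonal, with squared norms $\sum_ie^{z_j}/W_{i+j}$. These all equal $\kappa=1+(L-1)/t$ at a critical point of

$$
\Phi(\mathbf z)=\sum_{l=0}^{L+t-2}\log W_l-\kappa\sum_jz_j .
$$

To find such a point, note that $\Phi$ is unchanged when a constant is added to every $z_j$. Assume $\min_jz_j=0$, and let $A_y=\{j:z_j>y\}$. For $0<y<\max_jz_j$, the set $A_y$ is nonempty and has at most $t-1$ elements. Also $|A_y+\{0,\dots,L-1\}|\ge|A_y|+L-1$. Bounding each $\log W_l$ below by its largest exponent gives

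$$
\Phi(\mathbf z)\ge\int_0^{\max_jz_j}\big(|A_y|+L-1-\kappa|A_y|\big)\,dy\ge\frac{L-1}{t}\max_jz_j .
$$

Hence $\Phi$ attains its minimum, and we fix a minimizer.

Finally, put $t_\ell=(k-r_2)(L_\ell-1)/(r_2-r_1)$. These are integers because $k$ is regular. Form $\mathcal T^\circ$ with $t=t_\ell$ for each block with $L_\ell\ge2$, and take the direct sum in the first two modes. All blocks have the same $\kappa$, so the normalized sum is balanced and has the stated size. Each $(\mathbf U,\mathbf V)\cdot\mathcal T^\circ$ has the form of the double sum in (4). Adding (4) over these blocks, together with the blocks of rank one, gives an element of $\mathbb M_k$, since $\sum_\ell(L_\ell+t_\ell)=k$. ∎

**Lemma 4.** *Let $\mathcal Y,\mathcal Y'$ be unit tensors. Suppose their first unfoldings have ranks at most $a,a'$ and their second unfoldings have ranks at most $b,b'$. These are integers in $[1,R]$ with $a/b\ne a'/b'$. If $0\le\zeta\le1$ and*

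$$
\|(\mathcal Y+\mathcal Y')_{(1)}\|_*\ge\sqrt a+\sqrt{a'}-\zeta,\qquad\|(\mathcal Y+\mathcal Y')_{(2)}\|_*\ge\sqrt b+\sqrt{b'}-\zeta,
$$

*then $|\langle\mathcal Y,\mathcal Y'\rangle|\le CR^C\sqrt\zeta$.*

*Proof.* Write $\doteq$ for equality up to $CR^C\sqrt\zeta$. Let $\mathbf X=\mathcal Y_{(1)}$ and $\mathbf X'=\mathcal Y'_{(1)}$, with row-space projections $\Pi$ and $\Pi'$. Choose $\Omega$ with $\|\Omega\|_{\rm op}\le1$ and $\langle\Omega,\mathbf X+\mathbf X'\rangle=\|\mathbf X+\mathbf X'\|_*$. Since $\langle\Omega,\mathbf X'\rangle\le\sqrt{a'}$, we have $\langle\Omega,\mathbf X\rangle\ge\sqrt a-\zeta$. Expanding the squares gives

$$
\|\Omega\Pi-\sqrt a\,\mathbf X\|^2\le2\sqrt a\,\zeta,\qquad\|\sqrt a\,\Omega^{\rm T}\mathbf X-\Pi\|^2\le2\sqrt a\,\zeta .
$$

The same bounds hold for $\mathbf X'$, $\Pi'$ and $a'$. Therefore $a\mathbf X^{\rm T}\mathbf X\doteq\sqrt a\,\Pi\Omega^{\rm T}\mathbf X\doteq\Pi$, and

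$$
\sqrt{a'}\,\langle\mathbf X,\mathbf X'\rangle\doteq\langle\Omega^{\rm T}\mathbf X,\Pi'\rangle\doteq a^{-1/2}\langle\Pi,\Pi'\rangle\doteq\sqrt a\,\|\mathbf X\Pi'\|^2 .
$$

Apply the same argument to the transposes of the second unfoldings. With $Q'$ the projection onto the column space of $\mathcal Y'_{(2)}$, we obtain

$$
\sqrt{a/a'}\;x\doteq\langle\mathcal Y,\mathcal Y'\rangle\doteq\sqrt{b/b'}\;y,\qquad x=\|\mathcal Y_{(1)}\Pi'\|^2,\quad y=\|Q'\mathcal Y_{(2)}\|^2 .
$$

The row space of $\mathcal Y'_{(1)}$ lies in ${\rm range}(Q')\otimes\mathbb R^N$, so $x\le y$. By exchanging the two tensors at the outset, we may assume $a/a'<b/b'$. Then

$$
0\le\big(\sqrt{b/b'}-\sqrt{a/a'}\big)\,y\le\sqrt{b/b'}\,y-\sqrt{a/a'}\,x\doteq0 .
$$

The factor in parentheses is at least $R^{-5/2}/2$. Hence $y\doteq0$, which proves the lemma. ∎

### A.3 Proof of Theorem 1

Steps 1 and 2 hold for every $k\le R$ with $\Theta\in\mathbb M_k$. They do not use Condition 1.

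*Step 1: the error common to all ranks.* Let $\mathbb L$ be the space of tensors

$$
\Delta=(\mathbf A_1,\mathbf I)\cdot\Theta+(\mathbf I,\mathbf A_2)\cdot\Theta,\qquad\mathbf A_j=P_j\mathbf A_j(\mathbf I-P_j).
$$

The two summands lie in $F_1^\perp\otimes F_2\otimes\mathbb R^N$ and $F_1\otimes F_2^\perp\otimes\mathbb R^N$, so they are orthogonal. Thus $\|\mathbf A_j\|\le\|\Delta\|/\Lambda$ and $\dim\mathbb L=d_0-r_1^2-r_2^2$. In particular, $\|\mathcal Z_{\mathbb L}\|^2\approx\bar d$.

Taking $\mathcal H=0$ in (1) and using Lemma 1 gives $\|\mathcal H_k\|\le K^C$. Suppose that $\Theta+\mathcal H\in\mathbb M_k$, $\Delta\in\mathbb L$ and $\|\mathcal H\|,\|\Delta\|\le K^C$. The tensor $(\mathbf I+\mathbf A_1,\mathbf I+\mathbf A_2)\cdot(\Theta+\mathcal H)$ belongs to $\mathbb M_k$. It differs from $\Theta+\mathcal H+\Delta$ by at most

$$
\|\Delta\|^2\|\Theta\|/\Lambda^2+3\|\Delta\|\|\mathcal H\|/\Lambda\le K^C/\Lambda .
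$$

By (1) and Lemma 1,

$$
\Psi(\mathcal H_k)\lesssim\Psi(\mathcal H+\Delta).\tag{5}
$$

Write $\mathcal H_k=\Delta_k+\mathcal S_k$ with $\Delta_k\in\mathbb L$ and $\mathcal S_k\perp\mathbb L$. Then

$$
\Psi(\mathcal H_k)=\|\Delta_k-\mathcal Z_{\mathbb L}\|^2-\|\mathcal Z_{\mathbb L}\|^2+\Psi(\mathcal S_k).
$$

Apply (5) first with $(\mathcal H,\Delta)=(\mathcal H_k,\mathcal Z_{\mathbb L}-\Delta_k)$ and then with $(\mathcal S,\mathcal Z_{\mathbb L})$. This gives

$$
\Delta_k\approx\mathcal Z_{\mathbb L},\qquad\Psi(\mathcal S_k)\lesssim\Psi(\mathcal S),\tag{6}
$$

for every $\mathcal S\perp\mathbb L$ with $\Theta+\mathcal S\in\mathbb M_k$ and $\|\mathcal S\|\le K^C$.

*Step 2: the ranks of the remaining error.* Put $a_k=k-r_1$ and $b_k=k-r_2$. Partition $(\Theta+\mathcal H_k)_{(1)}$ according to the column and row spaces of $\Theta_{(1)}$. The upper left block is $r_1\times r_1$, with smallest singular value at least $\Lambda/2$. The lower right block is $P_1(\mathcal S_k)_{(1)}$.

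The whole matrix has rank at most $k$, so its Schur complement has rank at most $a_k$. This complement differs from the lower right block by a matrix of rank at most $r_1$ and norm at most $2\|\mathcal H_k\|^2/\Lambda$. The second unfolding is treated in the same way. Hence, in nuclear norm,

$$
P_1(\mathcal S_k)_{(1)}\text{ and }P_2(\mathcal S_k)_{(2)}\text{ are within }\delta\text{ of matrices of ranks at most }a_k\text{ and }b_k.\tag{7}
$$

By (3), and since $\sqrt{\bar e_k}=\sqrt{\pi_1a_k}+\sqrt{\pi_2b_k}$,

$$
\begin{aligned}
\Psi(\mathcal S_k)+\bar e_k\gtrsim{}&\big(\|\mathcal S_k\|-\sqrt{\bar e_k}\big)^2+2\sqrt{\pi_1a_k}\,\big(\|\mathcal S_k\|-\|P_1\mathcal S_k\|\big)\\
&+2\sqrt{\pi_2b_k}\,\big(\|\mathcal S_k\|-\|P_2\mathcal S_k\|\big).
\end{aligned}\tag{8}
$$

*Step 3: equality at regular ranks.* We show that $\Psi(\mathcal S_k)\lesssim-\bar e_k$ for $k\in\mathcal K_0$. For $k>r_2$, use (6) with $\mathcal S=\sqrt{\bar e_k}\,(\mathbf U,\mathbf V)\cdot\mathcal T$, where $\mathcal T$ comes from Lemma 3 and $\mathbf U,\mathbf V$ from Lemma 2. This tensor lies in $F_1^\perp\otimes F_2^\perp\otimes\mathbb R^N$, so it is orthogonal to $\mathbb L$.

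For $k=r_2$, decompose each $\mathbf M_\ell$ into $L_\ell$ rank-one terms, and let $E$ be the span of all these terms. Then $\dim E=r_2$, and $E$ contains $E_0={\rm span}(\mathbf M_\ell)$. Moreover, $\Theta\in\mathbb R^p\otimes E\subset\mathbb M_{r_2}$. Let $\mathcal S^\circ$ be the projection of $\mathcal Z$ onto $F_1^\perp\otimes(E\cap E_0^\perp)$. It is admissible in (6), and $\Psi(\mathcal S^\circ)\approx-\pi_1(r_2-r_1)=-\bar e_{r_2}$.

The three terms on the right of (8) are nonnegative, so each is negligible. For $k\in\mathcal K_0$ we conclude that

$$
\|\mathcal S_k\|^2\approx\bar e_k\approx\langle\mathcal Z,\mathcal S_k\rangle,\qquad P_1\mathcal S_k\approx\mathcal S_k,\qquad P_2\mathcal S_k\approx\mathcal S_k\ \ (k>r_2).\tag{9}
$$

*Step 4: orthogonality.* By (7), $P_2\mathcal S_{r_2}\approx0$. Thus (9) gives $\langle\mathcal S_{r_2},\mathcal S_k\rangle\approx0$ for regular $k>r_2$.

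For such $k$, project $\mathcal S_k$ in its first two modes onto the column spaces of the matrices in (7), and normalize. By (7) and (9), this gives a unit tensor $\mathcal Y_k$ whose unfoldings have ranks at most $a_k$ and $b_k$, with

$$
\mathcal S_k\approx\sqrt{\bar e_k}\,\mathcal Y_k,\qquad\langle\mathcal Z,\mathcal Y_k\rangle\approx\sqrt{\bar e_k}.
$$

Take two distinct regular ranks $k,l>r_2$, and apply (3) to $\mathcal Y_k+\mathcal Y_l$:

$$
\sqrt{\pi_1}\big(\sqrt{a_k}+\sqrt{a_l}\big)+\sqrt{\pi_2}\big(\sqrt{b_k}+\sqrt{b_l}\big)\lesssim\sqrt{\pi_1}\,\|(\mathcal Y_k+\mathcal Y_l)_{(1)}\|_*+\sqrt{\pi_2}\,\|(\mathcal Y_k+\mathcal Y_l)_{(2)}\|_* .
$$

Each nuclear norm is at most the corresponding sum of square roots on the left. Both are therefore within $\delta$ of those sums. The ratio $a_k/b_k=1+(r_2-r_1)/(k-r_2)$ is strictly decreasing in $k$. Lemma 4 now gives $\langle\mathcal S_k,\mathcal S_l\rangle\approx0$.

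Together with (6) and (9), this proves $\|\mathcal H(\mathbf w)\|^2\approx\bar d+\sum_kw_k^2\bar e_k$ for $\mathbf w$ supported on $\mathcal K_0$. Lemma 1 converts this into the statement about KL loss. ∎

### A.4 Proof of Theorem 2

*Part (i).* By Theorem 1, $\|\mathcal H_{r_2}\|^2\approx\bar d+\bar e_{r_2}=r_2$. For $k<r_2$, the Eckart–Young theorem gives $\|\mathcal H_k\|\ge\Lambda$, which is much larger. By (6), it remains to show $\|\mathcal S_k\|^2\gtrsim\bar e_{r_2}$ for every $k>r_2$, regular or not.

For $|x|\le1$, the tensor $\Theta+\mathcal H_k+xP_1\mathcal H_k$ lies in $\mathbb M_k$. Using (5) with $x=\pm\sqrt\delta$ gives $\langle\mathcal Z-\mathcal H_k,P_1\mathcal H_k\rangle\approx0$. Since $P_1$ preserves $\mathbb L$ and $\mathbb L^\perp$, (6) implies $\langle\mathcal Z,P_1\mathcal S_k\rangle\approx\|P_1\mathcal S_k\|^2$.

Put $\mathcal S'=\mathcal S_k-P_1\mathcal S_k$. By (3) and (7), $\langle\mathcal Z,\mathcal S'\rangle\lesssim\sqrt{\pi_2b_k}\,\|\mathcal S'\|$. Hence

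$$
\Psi(\mathcal S_k)=\Psi(P_1\mathcal S_k)+\Psi(\mathcal S')\gtrsim-\|\mathcal S_k\|^2-\pi_2b_k .
$$

For the reverse bound, fix orthonormal $\mathbf x_1,\dots,\mathbf x_{b_k}\in F_1^\perp$ and a unit rank-one $\mathbf f$. Add to $\mathcal S^\circ$ the projection of $\mathcal Z$ onto $\{\sum_i\mathbf x_i\circ\mathbf y_i\circ\mathbf f:\mathbf y_i\in F_2^\perp\}$. This costs $b_k$ rank-one terms, so (6) gives $\Psi(\mathcal S_k)\lesssim-\bar e_{r_2}-\pi_2b_k$. Comparing the two bounds proves (i).

*Part (ii).* The upper bound is Theorem 1 at $\mathbf w^*$. For the lower bound we must control the underfitted models.

Let $k<r_2$, and let $\Pi_0$ project onto $F_1\otimes F_2\otimes\mathbb R^N$. Since $0\in\mathbb M_k$, (1) and Lemma 1 give $\|\mathcal H_k\|\le2\|\Theta\|$. They also give

$$
\|\mathcal H_k\|^2\le\|\mathcal H\|^2+\delta\Lambda^2\qquad\text{if }\Theta+\mathcal H\in\mathbb M_k\text{ and }\|\mathcal H\|\le2\|\Theta\| .
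$$

Taking $\mathcal H=\Pi_0\mathcal H_k$ yields $\|\mathcal H_k-\Pi_0\mathcal H_k\|\le\delta\Lambda$. Next let $\Theta+\mathcal H$ be the projection of $\Theta$ onto the span of $\Theta+\mathcal H_k$. Then $\|\mathcal H_k-\mathcal H\|\le\delta\Lambda$ and $\langle\Theta,\mathcal H\rangle=-\|\mathcal H\|^2\le-\Lambda^2$. Hence $\langle\Theta,\mathcal H_k\rangle\le-\Lambda^2/2$.

For $\mathbf w\in\mathcal W$, put $\omega=\sum_{k<r_2}w_k$ and $\Gamma=\sum_{k<r_2}w_k\mathcal H_k$. The preceding bounds give

$$
\frac{\omega\Lambda}{2K}\le\|\Gamma\|\le2K\omega\Lambda,\qquad\|\Gamma-\Pi_0\Gamma\|\le\delta\omega\Lambda.\tag{10}
$$

Choose $C_1\ge1$ so that $\|\mathcal H_k\|\le K^{C_1}$ for all $k\ge r_2$. There are two cases.

* If $\omega\Lambda\ge K^{C_1+4}$, then $\|\mathcal H(\mathbf w)\|\ge3K$, whereas $\bar d+\bar v\le r_2\le K$.
* Otherwise, $\omega\approx0$ and $\Gamma\approx\Pi_0\Gamma$, which is orthogonal to $\mathbb L$. By (6), the projection of $\mathcal H(\mathbf w)$ onto $\mathbb L$ is within $\delta$ of $\mathcal Z_{\mathbb L}$.

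In both cases $\|\mathcal H(\mathbf w)\|^2\gtrsim\bar d$.

*Part (iii).* We have $e_k\le2(p+q)k$. The sum of $1/k$ over regular $k\le R$ is at least $g^{-1}\log(R/r_2)$. This gives the first bound. If the $L_\ell$ are equal, then $g(p+q)=r_1(p+q)\le d_0$. ∎

### A.5 Proof of Theorem 3

Consider a validation set of size $n_0$ and a training set of size $n'=n-n_0$. Let $\mathcal H'(\mathbf w)$ be the error of the training average, scaled with $n'$ in place of $n$. Condition 2 holds for the training set, so all earlier results apply to it.

Subtract $\sum\epsilon_i^2$ from the validation sum of squares and divide by $\sigma^2\nu n_0/n'$. The result is

$$
Q(\mathbf w)=\frac1{n_0}\sum_i\langle\mathcal H'(\mathbf w),\mathcal X_i\rangle^2-\frac{2}{\sigma n_0}\sqrt{\frac{n'}{\nu}}\sum_i\epsilon_i\langle\mathcal H'(\mathbf w),\mathcal X_i\rangle ,
$$

with sums over the validation set. Given the training data, all $\mathcal H'(\mathbf w)$ lie in a fixed subspace of dimension at most $R$. Second moments in an orthonormal basis of that subspace give, uniformly in $\mathbf w$,

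$$
\big|Q(\mathbf w)-\|\mathcal H'(\mathbf w)\|^2\big|\le O_p\Big(\frac R{\sqrt{n_0}}\Big)\|\mathcal H'(\mathbf w)\|^2+O_p\Big(\sqrt{\frac{Rn}{\nu n_0}}\Big)\|\mathcal H'(\mathbf w)\|.\tag{11}
$$

Both coefficients are negligible when $n_0\ge n/\sqrt\nu$.

*Part (ii).* Comparing with $\mathbf w^*$ in (11) shows that the selected weights satisfy $\|\mathcal H'(\mathbf w)\|^2\lesssim\bar d+\bar v$. Since $n'/n\approx1$, Lemma 1 for the full sample gives the claim.

*Part (i).* Consider the second case after (10). By (6) and (9), $\Pi_0\mathcal H_k\approx0$ for every regular $k$. Thus $\Gamma$ is orthogonal to the rest of $\mathcal H(\mathbf w)$ up to a negligible error, and

$$
\|\mathcal H(\mathbf w)\|^2\approx\|\Gamma\|^2+\bar d+\sum_{k\in\mathcal K_0}w_k^2\bar e_k\approx\|\Gamma\|^2+\bar d+\bar v+\sum_{k\in\mathcal K_0}\bar e_k(w_k-w_k^*)^2.\tag{12}
$$

Together with the first case, this proves $\inf_{\mathbf w}\|\mathcal H(\mathbf w)\|^2\approx\bar d+\bar v$.

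The same dichotomy and (12) hold for each of the $J$ training sets. Averaging (11) over the folds and comparing with $\mathbf w^*$ gives

$$
J^{-1}\sum_j\|\mathcal H^{[-j]}(\widehat{\mathbf w})\|^2\lesssim\bar d+\bar v .
$$

So $\widehat{\mathbf w}$ falls in the second case. By (10) and (12) for the training sets, it satisfies $\omega\Lambda\approx0$ and $\sum_k\bar e_k(\widehat w_k-w_k^*)^2\approx0$. Since $\bar e_k\ge1/(2K)$, we have $\widehat{\mathbf w}\approx\mathbf w^*$. Applying (10) and (12) to the full sample gives $\|\mathcal H(\widehat{\mathbf w})\|^2\approx\bar d+\bar v$. ∎

### A.6 Proof of Theorem 4

*Part (i).* We use the classical symmetrization argument. For $O=(\mathbf O_1,\mathbf O_2)$, apply the estimator to the data $(O\cdot\mathcal X_i,y_i)$, transform the result by $O^{-1}$, and average over Haar measure. By Jensen's inequality, this does not increase the maximal risk on $\mathbb O$. We may therefore assume that $\widehat{\mathcal B}$ is equivariant, so that $\mathbb E_{O\cdot\mathcal B_0}\widehat{\mathcal B}=O\cdot\mathbb E_{\mathcal B_0}\widehat{\mathcal B}$.

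We may also assume that its risk is at most $\sigma^2d_0/n$. Its bias $\beta$ at $\mathcal B_0$ then satisfies $\|\beta\|/\lambda\le\sqrt K/\Lambda\to0$.

Let $\mathcal V=(\mathbf A_1,\mathbf I)\cdot\mathcal B_0$ be a unit tensor in the first summand of $\mathbb L$, so that $\|\mathbf A_1\|\le1/\lambda$. The curve $t\mapsto(e^{t(\mathbf A_1-\mathbf A_1^{\rm T})},\mathbf I)\cdot\mathcal B_0$ lies in $\mathbb O$. At $t=0$ it has velocity $\mathcal V$ and Fisher information $n/\sigma^2$. By equivariance, the derivative of $\mathbb E\langle\widehat{\mathcal B},\mathcal V\rangle$ along it is at least $1-2\|\beta\|/\lambda$. The Cramér–Rao inequality gives

$$
{\rm Var}\langle\widehat{\mathcal B},\mathcal V\rangle\ge(1-2\|\beta\|/\lambda)^2\sigma^2/n .
$$

The second summand is treated identically. Sum over orthonormal bases of the two summands, and use $\dim\mathbb L=\{1-o(1)\}d_0$.

*Part (ii).* Take $k=r_0$ and $\mathcal S=0$ in (6). Then (8) gives $\|\mathcal S_k\|\lesssim2\sqrt{\bar e_k}$, and hence $\|\mathcal H_k\|^2\lesssim\bar d+4\bar e_k$. Each of the $N$ slices of $\mathcal B_0$ has rank at most $\min(r_1,r_2)$, so $r_0\le N\min(r_1,r_2)$. Therefore

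$$
e_{r_0}\le2p(r_0-r_1)+2q(r_0-r_2)\le2(N-1)d_0 ,
$$

which gives the last claim. ∎
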